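\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\CU}{\mathcal U}
\newcommand{\CC}{\mathcal C}
\newcommand{\Nul}{\mathcal N}
\newcommand{\Ran}{\mathcal R}

\title{Subspace Recycling as a Regularization Method:\\
A Short Proof and a Corrected Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace recycling treats a linear equation $Tx=y$ by solving directly on a
finite-dimensional space $\CU$, on which $T$ is injective, and passing a
projected equation to a second method. Ramlau, Soodhalter, and Hutterer stated
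that, for bounded operators between Hilbert spaces, the result is a
regularization whenever the second method is one.

We give a proof of a few lines for the usual form of recycling, which ends with
a residual correction from $\CU$. For attainable data, the approximations
converge to a solution as the noise level tends to zero. They converge to the
minimum-norm solution for all such data exactly when $\CU$ is orthogonal to the
null space of $T$. This is automatic for injective $T$, and it can always be
arranged by projecting $\CU$. The original statement needs these amendments: its
algorithm, as printed, omits part of the correction, and we show that it is a
regularization if and only if $T^*T\CU\subset\CU$.
\end{abstract}

\section{Introduction}
The subject of this paper is the convergence of recycling methods for linear
ill-posed problems when the noise in the data tends to zero. Augmenting a solver
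with a fixed subspace is an established technique for linear systems
\cite{dS,GGLN,SdSK} and for discrete ill-posed problems \cite{BR,MRS}. Ramlau,
Soodhalter, and Hutterer \cite{RSH} took up the question in Hilbert space. Their
main result, Proposition~5.10, says that an augmented method inherits the
regularization property from the method it is built on.\footnote{Numbering and
comments refer to the arXiv text of \cite{RSH}. We have not compared the journal
version.} Their argument represents two projectors by Gram matrices, estimates
the two components of the solution separately, and bounds the noise passed to
the projected equation by a constant that depends on a basis.

We consider the equation
\begin{equation}\label{eq:problem}
  Tx=y,
\end{equation}
where $T:\CX\to\CY$ is a bounded linear operator between Hilbert spaces and $y$
lies in its range $\Ran(T)$. The aim is to recover the minimum-norm solution
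$x^\dagger$ from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. We are also
given a finite-dimensional subspace $\CU\subset\CX$ on which $T$ is injective.
These assumptions, which are those of \cite{RSH}, hold throughout.

Our proof does not split the solution. The output of a recycling method is a
bounded linear function of the data and of the output of the inner method. It
therefore converges when the inner method does, and it only remains to recognize
the limit. This requires no basis, no formula for a projector, and no increase
of the noise level.

Recognizing the limit also shows that \cite[Proposition~5.10]{RSH} is false if
read literally, already for an invertible $2\times2$ matrix. We therefore do not
prove that literal statement. We prove the following, assuming that the inner
method is a regularization for the projected operator.
\begin{itemize}
\item Recycling with the final correction, which is the form used in
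\cite[(3.5) and Section~6]{RSH}, converges to a solution of \eqref{eq:problem}.
It is a regularization if $\CU$ is orthogonal to the null space $\Nul(T)$
(Theorem~\ref{thm:main}).
\item This condition is necessary. Every $\CU$ can be made to satisfy it without
changing the projected equation (Corollary~\ref{cor:any}).
\item Algorithm~1 of \cite{RSH}, as printed, is a regularization if and only if
$T^*T\CU\subset\CU$. We also determine the individual data for which it
converges to $x^\dagger$ (Proposition~\ref{prop:printed}). This covers every
case in which the literal statement is true.
\end{itemize}

The algebra we use is known. The correction formula and its residual identity
appear, for nonsingular matrices, in Gaul, Gutknecht, Liesen, and Nabben
\cite[Theorem~3.2]{GGLN}. Their Section~4 explains that the correction removes
the nonuniqueness of the projected equation. The same splitting underlies the
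decomposition methods of Baglama and Reichel \cite{BR} and the weighted
pseudoinverse of Eld\'en \cite{E}. Our contribution is to reduce the
regularization proof to that identity and to find the exact hypotheses.

Sections~\ref{sec:reg} and~\ref{sec:aug} recall regularization and augmentation.
Section~\ref{sec:main} contains the proof and the comparison with the printed
algorithm, and Section~\ref{sec:grad} applies the result to gradient descent.

\section{Regularization methods for linear equations}\label{sec:reg}
We use the standard notions of \cite{EHN}. Let $A:\CX\to\CY$ be bounded and
linear. For $z\in\Ran(A)$, the minimum-norm solution $A^\dagger z$ is the only
solution of $Ax=z$ that is orthogonal to $\Nul(A)$.

A family of maps $R_\alpha:\CY\to\CX$, not necessarily linear, together with a
parameter choice rule $\alpha(\delta,z^\delta)$, is a \emph{regularization for
$A$} if
\begin{equation}\label{eq:reg}
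  R_{\alpha(\delta,z^\delta)}z^\delta\longrightarrow A^\dagger z
  \qquad(\delta\to0)
\end{equation}
for every $z\in\Ran(A)$, uniformly over $\|z^\delta-z\|\le\delta$. All limits
below are uniform in the noise in this sense. One often asks in addition that
each $R_\alpha$ be continuous and that the chosen parameter tend to zero. The
augmented method inherits both properties, since it keeps the parameter and
combines $R_\alpha$ only with bounded linear maps.

\section{Augmentation by a fixed subspace}\label{sec:aug}
Let $Q$ be the orthogonal projector onto $\CC=T\CU$, and set
\begin{equation}\label{eq:ops}
  S=(T|_{\CU})^{-1}Q,\qquad P=ST,\qquad B=(I-Q)T.
\end{equation}
The operator $S:\CY\to\CU$ solves the least-squares problem on $\CU$. It is
bounded because $\CC$ is finite-dimensional, and $TS=Q$. The operator $P$ is a
projector onto $\CU$, in general an oblique one. These $P$, $Q$, and $B$ are the
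operators of \cite[Section~5]{RSH}, where $Sy^\delta$ and $Qy^\delta$ are called
$x_p^\delta$ and $y_p^\delta$.

Given data $w$, a recycling method finds an approximate solution $t$ of the
\emph{projected equation} $Bt=(I-Q)w$ and corrects it by the best element of
$\CU$:
\begin{equation}\label{eq:correct}
  x=t+S(w-Tt)=Sw+(I-P)t.
\end{equation}
Since $TS=Q$, the residual of $x$ is the residual of $t$ in the projected
equation:
\begin{equation}\label{eq:residual}
  w-Tx=(I-Q)(w-Tt)=(I-Q)w-Bt.
\end{equation}

\section{Regularization through the projected equation}\label{sec:main}
The method to be analyzed is the following.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm A: Augmented regularization with final correction}

\smallskip
Given: data $y^\delta$, the space $\CU$, a regularization $(R_\alpha,\alpha)$
for $B$, and a constant $\kappa\ge1$.
\begin{enumerate}
\item Set $z^\delta=(I-Q)y^\delta$.
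\item Compute $t^\delta=R_{\alpha(\kappa\delta,z^\delta)}z^\delta$.
\item Return $x^\delta=t^\delta+S(y^\delta-Tt^\delta)$.
\end{enumerate}}}
\medskip

One may simply take $\kappa=1$. We allow larger values to include the constant
$\kappa_{\CU}$ of \cite{RSH}.

\begin{theorem}\label{thm:main}
For every $y\in\Ran(T)$, the output $x^\delta$ of Algorithm~A converges, as
$\delta\to0$, to a solution $x^*$ of $Tx=y$. If $\CU\perp\Nul(T)$, in particular
if $T$ is injective, then $x^*=x^\dagger$, so Algorithm~A is a regularization
for $T$.
\end{theorem}

\begin{proof}
The vector $z=(I-Q)y=Bx^\dagger$ lies in $\Ran(B)$, and
$\|z^\delta-z\|\le\delta$ because $I-Q$ is an orthogonal projector. Hence
$t^\delta\to t^\dagger:=B^\dagger z$. As $S$ and $T$ are bounded,
\[
  x^\delta\longrightarrow x^*:=t^\dagger+S(y-Tt^\dagger).
\]
By \eqref{eq:residual}, $y-Tx^*=z-Bt^\dagger=0$. Finally, $t^\dagger$ is
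orthogonal to $\Nul(B)\supset\Nul(T)$, and $x^*-t^\dagger\in\CU$. If
$\CU\perp\Nul(T)$, the solution $x^*$ is thus orthogonal to $\Nul(T)$, which
means that $x^*=x^\dagger$.
\end{proof}

\begin{remark}
Subtracting the formulas for $x^\delta$ and $x^*$ gives
\[
  \|x^\delta-x^*\|\le\|I-P\|\,\|t^\delta-t^\dagger\|+\|S\|\,\delta .
\]
Any convergence rate of the inner method therefore carries over, up to a
constant factor and a term $O(\delta)$.
\end{remark}

The orthogonality condition cannot be dropped, but it can always be met.

\begin{corollary}\label{cor:any}
Algorithm~A is a regularization for $T$ if and only if $\CU\perp\Nul(T)$. For
arbitrary $\CU$, it becomes a regularization when $S$ is replaced by
$T^\dagger Q$ in step~3.
\end{corollary}

\begin{proof}
For $u\in\CU$ and $y=Tu$ we have $t^\dagger=0$ and $x^*=u$, so $x^*=x^\dagger$
forces $u\perp\Nul(T)$. Sufficiency is Theorem~\ref{thm:main}. For the second
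claim, apply the theorem to $\CU_0=T^\dagger T\CU$, the orthogonal projection of
$\CU$ onto $\Nul(T)^\perp$. Since $T\CU_0=\CC$, the operators $Q$ and $B$ do not
change, while $S$ becomes $T^\dagger Q$.
\end{proof}

This replacement requires the projections of $\dim\CU$ known vectors onto
$\Nul(T)^\perp$. They do not depend on the data. For injective $T$ nothing has
to be replaced.

\subsection{What happens without the correction}
Algorithm~1 of \cite{RSH} computes the same $t^\delta$ but returns
\begin{equation}\label{eq:printed}
  \tilde x^\delta=Sy^\delta+t^\delta ,
\end{equation}
which differs from \eqref{eq:correct} by the missing factor $I-P$.
Proposition~5.10 there asserts that $\tilde x^\delta\to x^\dagger$ provided
$QT(I-P)x^\dagger=0$. As noted in \cite[Lemma~5.8]{RSH}, this hypothesis always
holds: $TS=Q$ gives $QT(I-P)=QT-Q^2T=0$. The conclusion, however, can fail.

\begin{example}\label{ex:counter}
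In $\CX=\CY=\mathbb R^2$ take
\[
  T=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad
  \CU=\operatorname{span}\{e_1\},\qquad x^\dagger=e_2,\qquad y=e_1+e_2 .
\]
Then $Sy=e_1$, $B=\operatorname{diag}(0,1)$, and $t^\dagger=e_2$. For every
regularization for $B$, the vectors $\tilde x^\delta$ converge to $e_1+e_2$,
which does not solve $Tx=y$. Algorithm~A converges to $e_2$. An ill-posed
example is obtained by taking the direct sum of $T$ with an injective compact
operator on $\ell^2$.
\end{example}

The proof in \cite{RSH} takes $(I-P)x^\dagger$ to be the limit of $t^\delta$.
This vector does solve the projected equation, but it need not be its
minimum-norm solution. The next result says when it is.

\begin{proposition}\label{prop:printed}
For a given $y\in\Ran(T)$, we have $\tilde x^\delta\to x^\dagger$ if and only if
\begin{equation}\label{eq:cond}
  (I-P)x^\dagger\perp\CU+\Nul(T).
\end{equation}
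This holds for all $y\in\Ran(T)$ if and only if $T^*T\CU\subset\CU$.
\end{proposition}

\begin{proof}
We have $\tilde x^\delta\to Sy+t^\dagger=Px^\dagger+t^\dagger$, and this limit is
$x^\dagger$ exactly when $t^\dagger=(I-P)x^\dagger$. Since $BP=0$, the vector
$(I-P)x^\dagger$ solves $Bt=z$. So it equals $t^\dagger$ exactly when it is
orthogonal to
\[
  \Nul(B)=\{x: Tx\in T\CU\}=\CU+\Nul(T).
\]

For the second claim, note that $\Nul(P)=\Nul(QT)=(T^*T\CU)^\perp$. Suppose that
$T^*T\CU\subset\CU$. Then $T^*T\CU=\CU$, because $T^*T$ is injective on $\CU$.
Hence $\Nul(P)=\CU^\perp$ and $\CU\subset\Ran(T^*)\subset\Nul(T)^\perp$. The
first fact gives $(I-P)x^\dagger\perp\CU$, and the second gives
$(I-P)x^\dagger\perp\Nul(T)$.

Conversely, suppose that $Sy+t^\dagger=x^\dagger$ for all $y\in\Ran(T)$. Taking
$y=Tu$ with $u\in\CU$ gives $x^\dagger=u$, so $\CU\perp\Nul(T)$. Taking $y=Tx$
with $x\perp\Nul(B)$ gives $x^\dagger=x=t^\dagger$, so $Px=Sy=0$. Thus
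$\Nul(B)^\perp\subset(T^*T\CU)^\perp$, that is, $T^*T\CU\subset\CU+\Nul(T)$.
Both $T^*T\CU$ and $\CU$ are orthogonal to $\Nul(T)$, and therefore
$T^*T\CU\subset\CU$.
\end{proof}

\begin{remark}
Two other readings of \cite[Proposition~5.10]{RSH} are covered as well.
\begin{enumerate}
\item One may read it as \emph{assuming} that the inner method converges to
$(I-P)x^\dagger$. The conclusion then follows from $Sy^\delta\to Sy=Px^\dagger$.
Theorem~\ref{thm:main} supplies such an inner method, namely $(I-P)R_\alpha$,
whenever $\CU\perp\Nul(T)$.
\item One may replace $P$ in its hypothesis by the orthogonal projector $\Pi$
onto $\CU$. If $\CU\perp\Nul(T)$, then \eqref{eq:cond} says that
$Px^\dagger=\Pi x^\dagger$. This is equivalent to $P(I-\Pi)x^\dagger=0$, and so
to $QT(I-\Pi)x^\dagger=0$. For such $\CU$, the modified hypothesis is necessary
and sufficient for $\tilde x^\delta\to x^\dagger$.
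\end{enumerate}
\end{remark}

\section{Application to gradient descent}\label{sec:grad}
With zero initial guess, the augmented steepest descent and Landweber methods of
\cite[Algorithms~2 and~3]{RSH} compute
\begin{equation}\label{eq:grad}
  x_0=Sy^\delta,\qquad r_j=y^\delta-Tx_j,\qquad
  x_{j+1}=x_j+\beta_j(I-P)T^*r_j .
\end{equation}
The step length $\beta_j$ is $\|T^*r_j\|^2/\|BT^*r_j\|^2$ for steepest descent,
which stops if $T^*r_j=0$, and it is constant for Landweber iteration. These
methods do contain the factor $I-P$, so Example~\ref{ex:counter} does not affect
them.

\begin{corollary}
Let $\CU\perp\Nul(T)$ and $\tau>1$. Suppose that steepest descent or Landweber
iteration, started at zero and stopped at the first residual of norm at most
$\tau\delta$, is a regularization for $B$. Then the corresponding iteration
\eqref{eq:grad}, stopped at the first $j$ with $\|r_j\|\le\tau\delta$, is a
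regularization for $T$.
\end{corollary}

\begin{proof}
The iteration for $B$ is $t_0=0$, $t_{j+1}=t_j+\beta_jB^*(z^\delta-Bt_j)$. We
claim that $x_j=Sy^\delta+(I-P)t_j$, which is clear for $j=0$. If it holds for
$j$, then \eqref{eq:residual} gives $r_j=z^\delta-Bt_j\in\CC^\perp$, and so
$T^*r_j=B^*r_j$. The two iterations thus use the same gradient and the same step
length, and the claim holds for $j+1$. Their residuals agree, so they also stop
at the same index. Hence \eqref{eq:grad} is Algorithm~A with $\kappa=1$, and
Theorem~\ref{thm:main} applies.
\end{proof}

For the classical regularization theory of the unaugmented iterations we refer
to \cite{EHN}.

\section{Conclusions}
The regularization property of recycling follows from the boundedness of the
least-squares solver $S$ on $\CU$ and from the identity $TS=Q$. With the final
correction, every regularization for the projected operator yields one for $T$,
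provided $\CU\perp\Nul(T)$, and projecting $\CU$ always secures this condition.
Without the correction, the conclusion holds precisely for the spaces $\CU$ that
are invariant under $T^*T$.

\end{document}
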